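# The Limits of Testing for Network Structure with Small Subgraph Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Lafferty showed that edge, vee and triangle frequencies detect $k$ communities in a sparse degree-corrected block model once $n(a-b)^2/(a+b)\gg k^{4/3}$. In the ordinary block model, the whole graph needs only $k\log k$. We prove that small subgraphs cannot close this gap. For fixed $m$, we bound the power of every function of the exact counts of all subgraphs on at most $m$ nodes. When $k\to\infty$ the bound does not depend on $m$, and the one-sided Gao–Lafferty test attains it within its range of validity. We assume that $a\asymp b\to0$, that the average degree grows, and that the degree parameters take finitely many values. We also exclude finitely many sparsity exponents, none when $m=3$. The main tool is a joint local limit theorem for subgraph counts in sparse random graphs, of a kind previously available at constant edge density. Away from the same exponents, it also shows that a noisy model with vanishing constant-degree advantage cannot be detected by any function of bounded-size subgraph counts.

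## 1 Introduction

A large network is often summarized by the number of times each small graph occurs in it. Ugander et al. (2013) used such counts as coordinates for social networks, and asked which of their features reflect social structure. Gao and Lafferty (2017) gave a statistical answer. Their Erdős–Zuckerberg (EZ) test uses only subgraphs on three nodes. Consider a degree-corrected block model with $n$ nodes, $k$ communities, and within- and between-community connectivities $n^{-1}\ll a\asymp b\ll n^{-2/3}$. The power of the test tends to one when
$$\frac{n(a-b)^2}{k^{4/3}(a+b)}\longrightarrow\infty. \tag{1.1}$$
They compared this with the lower bound of Banks et al. (2016), which has $k\log k$ in place of $k^{4/3}$, and proposed lower bounds as a direction for further work.

In this paper we ask whether the exponent $4/3$ comes from their particular statistic or from the counts themselves. The *census of order $m$* is the list of exact counts of all graphs on at most $m$ nodes. A *census test* is any possibly randomized function of this list. It may depend on the model parameters and use unlimited computation. Examples include clustering coefficients, signed polygons of fixed length, and classifiers trained on subgraph frequencies.

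We show that (1.1) is necessary for a consistent census test of any fixed order, and we find the best possible power at the boundary. With a growing number of communities, all counts on at most $m$ nodes together give no more power than the EZ statistic. These results assume finitely many values for the degree parameters. They also exclude the sparsity exponents at which some graph on at most $m$ nodes, with more edges than nodes, is about to appear.

A central limit theorem for the counts cannot prove such a statement. Counts are integers, and their residues or the algebraic relations among them could carry information that vanishes in a weak limit. One needs the probabilities of individual values of the census. We therefore prove a joint local limit theorem, in total variation, under both the null and the alternative. It allows the average degree to grow arbitrarily slowly.

In related work, Banerjee and Ma (2017) obtain optimal tests from signed cycles for fixed $k$, and Jin et al. (2021) prove optimality results for signed polygons under degree heterogeneity. Chin et al. (2025) use triangles to detect a growing number of communities. Bangachev and Bresler (2025) compare signed subgraph counts in block models by means and variances, in the low-degree framework of Hopkins (2018). Hsieh et al. (2026) turn low-degree bounds into indistinguishability statements, including one for constant-size subgraph statistics of noisy Gaussian matrices. Corollary 2.5 below is a counterpart for the joint counts of a sparse binary graph.

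On the probabilistic side, joint asymptotic normality of signed counts is due to Janson (1994). At constant density, local limit theorems were proved for triangles by Gilmer and Kopparty (2016), for cliques by Berkowitz (2018), and for connected graphs by Sah and Sawhney (2022). The closest earlier result is the joint theorem of Sah et al. (2024), also at constant density. Röllin and Ross (2015) and Araújo and Mattos (2023) treat the triangle count in sparse graphs.

We take the decoupling step from Berkowitz and from Sah and Sawhney, and Fourier inversion in triangular coordinates from Sah and Sawhney and Sah et al. To reach sparse graphs and dependent edges, we add a thinning argument and a repeated resampling argument in the spirit of Tikhomirov (1980).

Section 2 states the power bound and the local limit theorem. Section 3 gives examples, one of which shows that the bound fails for subgraphs of polylogarithmic size. The proofs are in the appendix.

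## 2 Tests Based on the Subgraph Census

Let $Z_1,\dots,Z_n$ be uniform on $[k]$ and let $W_1,\dots,W_n$ have law $\mathcal W$, all independently. Given these variables, the edges $A_{ij}$ are independent. Under the alternative $\mathbb P_1$, the edge probability is $W_iW_ja$ if $Z_i=Z_j$ and $W_iW_jb$ otherwise. Under the null $\mathbb P_0$ it is $W_iW_jp$. Here and below
$$p=\frac{a+(k-1)b}{k},\qquad \kappa=\frac{n(a-b)^2}{k^2p}.$$
A lower bound for this null also holds for any composite null containing it.

Fix $m\ge3$. We use two assumptions.

**(A1)** The law $\mathcal W$ is fixed, has finite support in $(0,\infty)$, and satisfies $\mathbb EW^2=1$. Also $k=k_n\ge2$ and $n^{-1}\ll a\asymp b\ll1$.

**(A2)** We have $np\to\infty$ and $p=n^{-\beta+o(1)}$, where $\beta\in[0,1]$ lies outside
$$\mathcal B_m=\Big\{v/e:\ 4\le v\le m,\ \ v<e\le\tbinom v2\Big\}.$$

Thus $\mathcal B_3$ is empty and $\mathcal B_4=\{2/3,4/5\}$. Every irrational $\beta$ is allowed for every $m$. So is $\beta=1$, which covers all growing degrees of order $n^{o(1)}$.

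### 2.1 Power of census tests

Write $\Phi$ for the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$.

**Theorem 2.1.** *Assume (A1) and (A2), and suppose*
$$\delta_m^2=\lim_n\,(k-1)^2\sum_{j=3}^m\frac{\kappa^j}{2j}<\infty. \tag{2.1}$$
*Then census tests $\phi_n$ of order $m$ with $\limsup\mathbb E_0\phi_n\le\alpha$ satisfy*
$$\limsup_n\mathbb E_1\phi_n\le\Phi(\delta_m-z_\alpha).$$
*The total variation distance between the two laws of the census is at most $2\Phi(\delta_m/2)-1+o(1)$. Both bounds are attained when $W\equiv1$.*

The proof shows more. The bounds hold even if the test is given the $W_i$, together with the counts broken down by the values of $W$ at the nodes.

Let $\hat E,\hat V,\hat T$ be the empirical edge, vee and triangle densities. Theorem 2.2 of Gao and Lafferty (2017) gives the following. Suppose $\mathbb EW^4=O(1)$, $n^{-1}\ll a\asymp b\ll n^{-2/3}$, $a\ge b$ and $\delta_3<\infty$. Then
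$$2\sqrt{\tbinom n3}\,\Big(\sqrt{\hat T}-(\hat V/\hat E)^{3/2}\Big) \tag{2.2}$$
converges to $N(0,1)$ under $\mathbb P_0$ and to $N(\delta_3,1)$ under $\mathbb P_1$.

**Corollary 2.2.** *Assume (A1) and (A2).*

1. *If the ratio in (1.1) is bounded, no census test of order $m$ has both error probabilities tending to zero. If the ratio tends to zero, so does the total variation distance between the two laws of the census.*
2. *Suppose $b\le a\ll n^{-2/3}$ and the limit $\delta_3$ is finite. If $m=3$ or $k\to\infty$, then rejecting when (2.2) exceeds $z_\alpha$ is asymptotically most powerful among census tests of order $m$ and asymptotic level $\alpha$.*

For fixed $k$, formula (2.1) gives the contribution of each longer cycle. When $k\to\infty$, the boundary has $\kappa\asymp k^{-2/3}$, and only the triangle term remains.

### 2.2 A local limit theorem

We now pass to a general setting, in which $p\le1$ is any sequence satisfying (A2). The nodes have deterministic colors from a fixed finite set, and each color is used at least $c_0n$ times, for a constant $c_0>0$. Under a reference law $Q$ the edges are independent. Their probabilities $p_e$ depend only on the colors of the endpoints, and
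$$c_0p\le p_e\le\min(p/c_0,1/2).$$
In the application, the color of node $i$ is $W_i$.

A *pattern* is a colored graph without isolated nodes, up to isomorphism. Its *copies* are the edge sets in the complete graph on $[n]$ that are isomorphic to it, respecting colors. For a pattern $H$, define
$$X_H=\sum_{F\text{ copy of }H}\ \prod_{e\in F}A_e,\qquad \gamma_H=\sum_{F\text{ copy of }H}\ \prod_{e\in F}(A_e-p_e),\qquad \sigma_H^2=\operatorname{Var}_Q(\gamma_H).$$
The colored census lists $X_H$ for all patterns on at most $m$ nodes. For a graph with $v(F)$ nodes and $e(F)$ edges, put
$$\mu(F)=n^{v(F)}p^{e(F)},\qquad \mu_*(H)=\min_{\emptyset\ne F\subseteq H}\mu(F).$$
The minimum includes subgraphs with isolated nodes. Note that $\sigma_H^2\asymp\mu(H)$.

Call a connected pattern on at most $m$ nodes *frequent* if $\mu_*(H)\to\infty$, and *rare* if $\mu_*(H)\to0$. List the frequent patterns as $H_1,\dots,H_r$, in increasing order of the number of nodes and then of the number of edges. Abbreviate $X_j=X_{H_j}$, and likewise $\gamma_j$ and $\sigma_j$. Let $X=(X_j)_{j\le r}$ and $\Gamma=(\gamma_j/\sigma_j)_{j\le r}$. Let $\mathcal G$ be the event that no rare pattern occurs.

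**Proposition 2.3.** *Assume (A2).*

1. *Every connected pattern on at most $m$ nodes is frequent or rare. There is $c_*\in(0,1]$ such that $\mu_*(H_j)\ge\mu(H_j)^{c_*}$ for all $j$ and all large $n$.*
2. *On $\mathcal G$, the colored census is a function of $X$, and $\gamma_j=\Psi_j(X)$, where*
$$\Psi_j(x)=x_j+\psi_j(x_1,\dots,x_{j-1})$$
*for deterministic polynomials $\psi_j$ depending on $n$.*

*Proof.* If $\beta<1$, every nonempty $F$ on at most $m$ nodes has $v(F)\ne\beta e(F)$. Hence $\mu_*(H)=n^{c+o(1)}$ with $c\neq0$, while $\mu(H)\le n^m$. If $\beta=1$, patterns with more edges than nodes are rare, and trees have $\mu_*\ge n$. Unicyclic patterns have $\mu_*\ge np$ and $\mu\le(np)^m$. This proves the first claim.

If $F$ is the disjoint union of $F_1$ and $F_2$, then $X_{F_1}X_{F_2}$ is a positive multiple of $X_F$ plus a linear combination of counts on fewer nodes. By induction, $X_F$ is a polynomial in connected counts on fewer than $v(F)$ nodes. Expanding $\gamma_H$ gives $X_H$, a constant, and a linear combination of counts of proper subpatterns. Setting the rare counts to zero proves the second claim. ∎

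For an edge set $F$, let
$$\chi_F=\prod_{e\in F}\frac{A_e-p_e}{\sqrt{p_e(1-p_e)}}.$$
We consider sequences of laws $P$ on graphs with two properties.

**(N) Noise.** For some fixed $\varepsilon>0$, a sample from $P$ can be generated in two steps. First draw a graph from some arbitrary law. Then, independently for each pair $e$ and with probability $\varepsilon$, replace $A_e$ by a fresh Bernoulli$(p_e)$ variable.

**(L) Bounded low-degree advantage.** For each fixed $D$,
$$\operatorname{Adv}_D(P)^2:=\sum_{1\le|F|\le D}(\mathbb E_P\chi_F)^2=O(1).$$

Both hold for $P=Q$. No independence or symmetry is required of $P$.

**Theorem 2.4.** *Assume (A2), (N) and (L), and suppose that $\Gamma$ converges in law under $P$. Then $P(\mathcal G)\to1$, the limit law has a bounded continuous density $g$, and*
$$\sum_{x\in\mathbb Z^r}\left|P(X=x)-\frac{g(y(x))}{\sigma_1\cdots\sigma_r}\right|\longrightarrow0,\qquad y_j(x)=\frac{\Psi_j(x)}{\sigma_j}.$$
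*For $P=Q$ the convergence hypothesis holds, and $g$ is the standard normal density.*

Some restriction like (A2) is needed here. At $p=n^{-2/3}$, for instance, the number of copies of $K_4$ has a Poisson limit.

### 2.3 From low-degree bounds to total variation

A small value of $\operatorname{Adv}_D$ says that polynomials of degree $D$ have nearly equal means under $P$ and $Q$, relative to their standard deviations under $Q$. Theorem 2.4 extends this to arbitrary functions of the census.

**Corollary 2.5.** *Assume (A2) and (N), and suppose $\operatorname{Adv}_D(P)\to0$ for each fixed $D$. Then the total variation distance between the laws of the colored census of order $m$ under $P$ and $Q$ tends to zero.*

## 3 Examples

Throughout this section $W\equiv1$, so the null is the Erdős–Rényi graph $G(n,p)$.

### 3.1 Communities that the census misses

The first part of the next proposition is a standard scan argument, as in Banks et al. (2016). The second uses the reconstruction idea of Mossel and Ross (2019).

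**Proposition 3.1.** *Assume (A1) with $W\equiv1$, and suppose*
$$\frac{n(a-b)^2}{(a+b)\,k\log k}\longrightarrow\infty.$$

1. *Some test based on the whole graph has both error probabilities tending to zero.*
2. *If $np\ge\log^4n$, so does some census test of order $\lceil10(np)^2\rceil$.*

Take $a=2b$ and $b=n^{-\beta}$, with $\beta\in(2/3,1)$ irrational, and let $k=\lfloor(nb)^{0.9}\rfloor$. The two laws of the graph are then asymptotically singular. Yet by Corollary 2.2, for each fixed $m$ the two graphs can be coupled so that, with probability tending to one, every subgraph on at most $m$ nodes has exactly the same count in both.

### 3.2 Larger subgraphs

Keep $a=2b$ and $k=\lfloor(nb)^{0.9}\rfloor$, but take $nb=\log^4n$. Every census of fixed order is again asymptotically uninformative. By Proposition 3.1, a census of order $O(\log^8n)$ gives a consistent test. Thus Theorem 2.1 cannot be extended to all polylogarithmic $m$.

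### 3.3 Parity

Let $P$ be $G(n,p)$ conditioned to have an even number of edges, with $n^{-1}\ll p\ll1$. A direct calculation gives $\operatorname{Adv}_D(P)^2\le(Cn^2p)^De^{-cn^2p}\to0$. So $\Gamma$ has the same normal limit under $P$ and $Q$. However, the laws of the edge count are at distance $1/2+o(1)$. Weak limits therefore do not determine the power of census tests, and (N) cannot be dropped.

## 4 Summary

Under (A1) and (A2), the exponent $4/3$ cannot be improved by any function of subgraph counts of bounded size. With many communities, the one-sided EZ test attains the best possible power among such functions, within its range of validity. We have not proved the power bound at the exponents in $\mathcal B_m$, or for general degree distributions. Another open question is how fast $m$ must grow before the census detects communities below (1.1).

## A Proofs

The main results are derived in Section A.1 from three lemmas. These are proved in Section A.2, with the help of three propositions in Section A.3. Throughout, $n$ is large, and the positive constants $c,C$ depend neither on $n$ nor on the frequency $\xi$.

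The $\chi_F$ form an orthonormal basis of $L^2(Q)$. Hence every polynomial $h$ of degree at most $D$ satisfies
$$|\mathbb E_Ph-\mathbb E_Qh|\le\operatorname{Adv}_D(P)\,\|h\|_{L^2(Q)}. \tag{A.1}$$

### A.1 Proofs of Main Results

**Lemma A.1.** *Assume (A2), (N) and (L). For every $L>0$ there is $C$ such that, for all $\xi\in[-3\pi/2,3\pi/2]^r$,*
$$\Big|\mathbb E_P\exp\Big(\mathrm i\sum_j\xi_j\gamma_j\Big)\Big|\le C\Big(1+\max_j|\xi_j|\sigma_j\Big)^{-L}.$$

**Lemma A.2.** *Assume (A2). Under $Q$, all joint moments of $\Gamma$ converge to those of $N(0,I_r)$. If (L) holds, then each moment of $\Gamma$ is bounded under $P$, and $P(\mathcal G)\to1$.*

**Lemma A.3.** *In the setting of Theorem 2.1, let $P$ and $Q$ be the laws $\mathbb P_1$ and $\mathbb P_0$ conditioned on $W_1,W_2,\dots$, and color node $i$ by $W_i$. For almost every such sequence, the assumptions of Section 2.2 hold, including (N) and (L). Moreover, $\Gamma-\lambda_n$ converges in law to $N(0,I_r)$ under $P$, for vectors $\lambda_n$ with $|\lambda_n|\to\delta_m$.*

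**Proof of Theorem 2.4.** Let $w$ be the convolution of the indicator of $[-\pi,\pi]$ with a smooth even probability density supported on $[-\pi/2,\pi/2]$. Set
$$\varphi(t)=\frac1{2\pi}\int w(\xi)e^{\mathrm i\xi t}\,d\xi.$$
This function decays rapidly, equals one at zero, and vanishes at every other integer. Define
$$\widetilde P(x)=\mathbb E_P\prod_{j=1}^r\varphi\big(\gamma_j-\Psi_j(x)\big).$$
On $\mathcal G$ the product equals $\mathbf 1\{X=x\}$. Indeed, at the first index where $X_j\neq x_j$, the argument of $\varphi$ is the nonzero integer $X_j-x_j$. For any graph, the sum over $x$ of the absolute value of the product is at most $C$, as one sees by summing over $x_r,\dots,x_1$ in that order. By Lemma A.2,
$$\sum_x|\widetilde P(x)-P(X=x)|\le CP(\mathcal G^c)\to0. \tag{A.2}$$

Write $\bar\sigma=\sigma_1\cdots\sigma_r$. Then
$$\bar\sigma\widetilde P(x)=\frac1{(2\pi)^r}\int_{\mathbb R^r}\prod_jw(t_j/\sigma_j)\ \mathbb E_Pe^{\mathrm it\cdot\Gamma}\ e^{-\mathrm it\cdot y(x)}\,dt.$$
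Every $\sigma_j$ tends to infinity, and $w=1$ near zero. Lemma A.1 shows that the limiting characteristic function decays faster than any power. So the limit law has a bounded Lipschitz density $g$. The same lemma and dominated convergence give
$$\sup_x|\bar\sigma\widetilde P(x)-g(y(x))|\to0. \tag{A.3}$$
The limit law has all moments by Lemma A.2. Since $g$ is Lipschitz, it follows that $g$ also decays faster than any power.

By the triangular form of $\Psi$, a half-open box with sides $l_1,\dots,l_r$ contains between $\prod_j\lfloor l_j\sigma_j\rfloor$ and $\prod_j\lceil l_j\sigma_j\rceil$ of the points $y(x)$. Thus (A.3) can be summed over any fixed box. Outside a large box, the mass of $g(y(x))/\bar\sigma$ is uniformly small by the same count. The mass of $P(X=x)$ there is small by tightness of $\Gamma$ and $P(\mathcal G)\to1$. Together with (A.2), this proves the limit. The assertion about $Q$ follows from Lemma A.2. ∎

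The box count also shows that, for continuous and rapidly decaying $h$,
$$\bar\sigma^{-1}\sum_xh(y(x))\to\int h. \tag{A.4}$$

**Proof of Corollary 2.5.** By (A.1) and Lemma A.2, the moments of $\Gamma$ under $P$ converge to those of $N(0,I_r)$. Theorem 2.4 therefore applies to $P$ and $Q$ with the same $g$. The census is a function of $X$ on $\mathcal G$, and this event has probability tending to one under both laws. ∎

**Proof of Theorem 2.1.** Fix $t\ge0$ and condition on the $W_i$ as in Lemma A.3. Any test $\phi_n$ based on the colored census satisfies
$$\mathbb E_P\phi_n-t\,\mathbb E_Q\phi_n\le\sum_x\big(P(X=x)-tQ(X=x)\big)_++P(\mathcal G^c)+tQ(\mathcal G^c).$$
Consider a subsequence on which $\lambda_n\to\lambda$. By Theorem 2.4 and (A.4), the right side converges to
$$I(t)=\int\big(g_0(y-\lambda)-tg_0(y)\big)_+dy,$$
where $g_0$ is the standard normal density. This depends on $\lambda$ only through $|\lambda|=\delta_m$, so the full sequence converges. Averaging over the $W_i$ by bounded convergence gives
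$$\limsup_n\,(\mathbb E_1\phi_n-t\,\mathbb E_0\phi_n)\le I(t).$$
The Neyman–Pearson lemma for a Gaussian shift gives
$$\inf_t\{t\alpha+I(t)\}=\Phi(\delta_m-z_\alpha),\qquad I(1)=2\Phi(\delta_m/2)-1.$$
These are the two bounds.

When $W\equiv1$, the vector $\Gamma$ is a function of the ordinary census. If $\delta_m>0$, thresholding $\lambda_n\cdot\Gamma$ attains both bounds. If $\delta_m=0$, a constant test does. ∎

**Proof of Corollary 2.2.** The cube of the ratio in (1.1) has the same order as $(k-1)^2\kappa^3$. If it is bounded, then $\kappa=O(1)$, and every subsequence has a further subsequence on which (2.1) holds. If it tends to zero, then $\delta_m=0$. This proves the first part.

In the second part, either $m=3$ or $\kappa\to0$. In both cases $\delta_m=\delta_3$, and the limit of (2.2) matches the bound. ∎

**Proof of Proposition 3.1.** For $z\in[k]^n$, let
$$u_{ij}(z)=\mathbf 1\{z_i=z_j\}-1/k,\qquad V(z)=\sum_{i<j}u_{ij}(z)^2.$$
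Reject if some $z$ with $V(z)\le n^2/k$ has
$$\operatorname{sign}(a-b)\sum_{i<j}u_{ij}(z)(A_{ij}-p)\ge\frac{|a-b|n^2}{6k}.$$
By Bernstein's inequality, the null probability of rejection is at most $k^n\exp\{-cn^2(a-b)^2/(kp)\}$, which tends to zero.

The hypothesis implies $k=o(n)$. The variables $u_{ij}(Z)$ are pairwise independent, so $V(Z)\in[n^2/(5k),n^2/k]$ with probability tending to one. Given $Z$, the statistic at $z=Z$ has mean $|a-b|V(Z)$ and variance $O(pV(Z))$ under $\mathbb P_1$. Chebyshev's inequality proves the first part. This test depends only on the isomorphism class of the graph.

For the second part, call the multiset of degrees of the neighbors of a node its *signature*. If $np\ge\log^4n$ and $p\le1/2$, all signatures in $G(n,p)$ are distinct with probability tending to one (Czajka and Pandurangan, 2008). Also, with probability tending to one, all degrees are at most $D=\lfloor2np\rfloor$. The count of stars with $D+1$ leaves reveals whether this degree bound holds.

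When it holds, $\mathbf 1\{\deg x=j\}$ is a polynomial of degree $D$ in $\deg x$. Put $d_j(i)=\sum_xA_{ix}\mathbf 1\{\deg x=j\}$. The indicator that the signature of $i$ has multiplicities $(c_j)$ is
$$\mathbf 1\Big\{\deg i=\sum_jc_j\Big\}\prod_j\binom{d_j(i)}{c_j}.$$
Each of its monomials involves at most $(D+1)^2$ nodes. So the census of order $2(D+1)^2\le10(np)^2$ determines the number of nodes with each signature and the number of edges between any two signatures. When the signatures are distinct, these numbers determine the graph up to isomorphism.

Reject if the degree bound fails or a signature repeats. Otherwise reconstruct the graph and apply the scan test. ∎

### A.2 Proofs of Auxiliary Results

**Proof of Lemma A.1.** We select one pattern with a large frequency. Resampling removes the patterns that come after it in the order, and decoupling removes those that come before it.

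*Selecting a pattern.* Put $R_j=|\xi_j|\sigma_j$ and $R=\max_jR_j$. We may assume that $R$ exceeds a large constant. Fix $K\ge2$ with $2c_*K\ge4m^2+1$. Let $u$ be the largest index such that $R_u\ge R^{K^{-u}}$, and set $\rho=R^{K^{-u-1}}$. Then
$$R_u\ge\rho^K,\qquad R_j\le\rho\quad(j>u),\qquad \rho\ge R^{K^{-r-1}}. \tag{A.5}$$
Write $f_-=\sum_{j\le u}\xi_j\gamma_j$ and $f_+=\sum_{j>u}\xi_j\gamma_j$. Fix an integer $J\ge LK^{r+1}$ and let $\eta=\rho^{-8}$. Since $R$ is large, $J\eta\le\min(\varepsilon,1/2)$.

*Resampling.* By (N), the law $P$ arises from some law $P'$ by resampling each pair with probability $J\eta$. Since $\mathbb E_{P'}\chi_F=(1-J\eta)^{-|F|}\mathbb E_P\chi_F$, we have
$$\operatorname{Adv}_D(P')\le2^D\operatorname{Adv}_D(P). \tag{A.6}$$
Draw independent graphs $G\sim P'$ and $B,B'\sim Q$. Independently give each pair $e$ a mark $\omega_e\in\{0,\dots,J\}$, where each nonzero mark has probability $\eta$. For $S\subseteq[J]$, define
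$$A^S_e=\begin{cases}G_e,&\omega_e=0,\\ B'_e,&\omega_e\in S,\\ B_e,&\text{otherwise,}\end{cases}\qquad\quad \nabla_Sh=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}h(A^{S'}). \tag{A.7}$$
The graph $A^\emptyset$ has law $P$. Expanding $\mathbb E[e^{\mathrm if_-(A^\emptyset)}\nabla_{[J]}e^{\mathrm if_+}]$ gives
$$|\mathbb E_Pe^{\mathrm i(f_-+f_+)}|\le\mathbb E|\nabla_{[J]}e^{\mathrm if_+}|+\sum_{S\neq\emptyset}\big|\mathbb E\,e^{\mathrm if_-(A^\emptyset)}e^{\mathrm if_+(A^S)}\big|. \tag{A.8}$$

For nonempty $S$, let $\zeta_S=e^{\mathrm i\nabla_Sf_+}-1$, so that $|\zeta_S|\le\min(2,|\nabla_Sf_+|)$. Möbius inversion gives
$$e^{\mathrm if_+(A^S)}=e^{\mathrm if_+(A^\emptyset)}\prod_{\emptyset\ne S'\subseteq S}(1+\zeta_{S'}).$$
Expand the product and take the alternating sum over $S$. Only families of sets that cover $[J]$ survive. Each such family has a subcover with at most $J$ members, and we bound its other factors by 2. Proposition A.6 and (A.5) then give
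$$\mathbb E|\nabla_{[J]}e^{\mathrm if_+}|\le C\rho^J\eta^{J/4}=C\rho^{-J}. \tag{A.9}$$

*Decoupling.* Consider a term of the sum in (A.8), and fix $j\in S$. The graph $A^S$ does not depend on the variables $B_e$ with $\omega_e=j$.

Write $H=H_u$, with node set $[v]$ and $s$ edges. Choose disjoint sets $V_1,\dots,V_v\subseteq[n]$ of size $n_0=\lfloor c_0n/m\rfloor$, where $V_i$ has the color of node $i$ of $H$. Each edge $il$ of $H$ defines a *class* of pairs, namely those joining $V_i$ to $V_l$.

Condition on everything except the variables $B_e$ that have mark $j$ and lie in one of the classes. These form $s$ independent vectors $U_1,\dots,U_s$, and $e^{\mathrm if_+(A^S)}$ is now a constant of modulus one. Applying Cauchy–Schwarz $s$ times gives
$$|\mathbb E_Ue^{\mathrm if_-(U)}|^{2^s}\le\mathbb E\exp\Big(\mathrm i\sum_{\tau\in\{0,1\}^s}(-1)^{|\tau|}f_-(U_1^{\tau_1},\dots,U_s^{\tau_s})\Big),$$
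where superscripts denote independent copies.

The alternating sum removes every copy of a pattern that misses some class. Suppose a copy of one of $H_1,\dots,H_u$ meets every class. It then meets every $V_i$. It has at most $v$ nodes, so it has exactly one in each $V_i$ and contains the corresponding copy of $H$. By the ordering it has at most $s$ edges, so it equals that copy. The alternating sum is therefore $\xi_uM$, where
$$M=\sum_{x_1\in V_1,\dots,x_v\in V_v}\ \prod_{il\in E(H)}Y_{x_ix_l},\qquad Y_e=\mathbf 1\{\omega_e=j\}(B^0_e-B^1_e). \tag{A.10}$$
Here $B^0$ and $B^1$ are independent with law $Q$. Unconditionally, the $Y_e$ are independent and symmetric, and
$$q:=c_0\eta p\le\mathbb P(Y_e\ne0)=2\eta p_e(1-p_e)\le1/2.$$
By Jensen's inequality, the term in (A.8) is at most $(\mathbb Ee^{\mathrm i\xi_uM})^{2^{-s}}$.

We apply Proposition A.5 with $N=\lfloor\rho\rfloor$. Since $R_u^2\asymp\xi_u^2\mu(H)\le C\mu(H)$, Proposition 2.3 and (A.5) give
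$$\min\{\mu_*(H),\ \xi_u^2\mu(H)\}\ge c\rho^{4m^2+1}.$$
In particular $n\ge c\rho^{4m^2+1}$, so $n_1=\lfloor n_0/N\rfloor\ge cn/\rho$. For nonempty $F\subseteq H$, it follows that
$$n_1^{v(F)}q^{e(F)}\ge c\rho^{-v(F)-8e(F)}\mu(F)\ge c\rho^{-4m^2}\mu(F).$$
The hypotheses of Proposition A.5 thus hold once $\rho$ is large, and each term of the sum in (A.8) is at most $e^{-c\rho}$. With (A.9), the total is at most $C\rho^{-J}\le CR^{-L}$. ∎

**Proof of Lemma A.2.** Expand a joint moment of $\Gamma$ under $Q$ as a sum over tuples of copies $G_1,\dots,G_\ell$, with union $U$. A term vanishes unless every edge is covered at least twice. Otherwise, before normalization, it is $O(p^{e(U)})$.

There are boundedly many overlap types, and each has at most $n^{v(U)}$ tuples. By Proposition A.4, the normalized contribution of a type is
$$O\Big(\prod_j\mu(I_j)^{-1/2}\Big),$$
where $I_j\subseteq G_j$ is defined in that proposition. If some node lies in three of the copies, then some $I_j$ is nonempty, and the contribution tends to zero.

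In the remaining types, every node and every edge lies in exactly two copies. Adjacent edges then lie in the same two copies. Since the patterns are connected, the copies coincide in pairs, and different pairs are node-disjoint. Each pairing of equal patterns contributes $1+o(1)$. These are the moments of $N(0,I_r)$. Boundedness of the moments under $P$ follows from (A.1).

Now let $H$ be rare, and let $F\subseteq H$ attain $\mu_*(H)$. Then $F$ has no isolated nodes, and
$$\mathbb E_QX_F^2\le C\sum_{I\subseteq F}\frac{\mu(F)^2}{\mu(I)}\le C\{\mu(F)^2+\mu(F)\}\to0.$$
By (A.1), $P(X_H>0)\le\mathbb E_PX_F\to0$. ∎

**Proof of Lemma A.3.** Almost surely, the color proportions converge to positive limits and $n^{-1}\sum_iW_i^2\to1$. Fix such a sequence. Then $p_{ij}=pW_iW_j$ meets the conditions of Section 2.2.

Given $Z$, let $\theta_e$ be the edge probabilities under $P$. Since $a\asymp b\to0$, there is a fixed $\varepsilon>0$ such that $(\theta_e-\varepsilon p_e)/(1-\varepsilon)\in[0,1]$ for all $e$. This proves (N).

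Write $\widehat P(F)=\mathbb E_P\chi_F$. Then
$$\widehat P(F)=\prod_{ij\in F}\frac{(a-b)W_iW_j}{\sqrt{p_{ij}(1-p_{ij})}}\ \cdot\ \mathbb E\prod_{ij\in F}\Big(\mathbf 1\{Z_i=Z_j\}-\frac1k\Big).$$
This is multiplicative over components, and it vanishes if $F$ has a node of degree one.

Let $F$ be connected, with $v$ nodes and $e$ edges. On expanding the last product, a subset $F'\subseteq F$ contributes $\pm k^{-\operatorname{rank}(F')-|F\setminus F'|}$, where the rank is the size of a spanning forest. This is at most $k^{-(v-1)}$ in absolute value. The sum of $\widehat P^2$ over all copies of $F$ is therefore at most
$$Cn^v\Big(\frac{(a-b)^2}{p}\Big)^ek^{-2(v-1)}=Ck^2\kappa^v\Big(\frac{(a-b)^2}{p}\Big)^{e-v}. \tag{A.11}$$
Without nodes of degree one we have $e\ge v\ge3$, and $e=v$ only for cycles. By (2.1), $k^2\kappa^3=O(1)$, and by (A1), $(a-b)^2/p\to0$. Thus (A.11) is $O(1)$ for cycles and $o(1)$ otherwise. This proves (L). It also shows that edge sets other than node-disjoint unions of cycles contribute $o(1)$ to $\operatorname{Adv}_D(P)^2$.

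Let $\lambda_{n,j}=\mathbb E_P\Gamma_j$ if $H_j$ is a cycle, and let $\lambda_{n,j}=0$ otherwise. If $\Pi$ is a product of coordinates of $\Gamma$, of degree $D$ in the edges, then
$$\mathbb E_P\Pi=\sum_{|F|\le D}\widehat P(F)\,\mathbb E_Q[\chi_F\Pi].$$
By Cauchy–Schwarz and Lemma A.2, we may restrict to node-disjoint unions of cycles at a cost of $o(1)$. For a cycle $F$, (A.11) shows that $\widehat P(F)\chi_F$ is $O(\mu(F)^{-1/2})$ times $\prod_{e\in F}(A_e-p_e)$. Every cycle of fixed length has $\mu_*\to\infty$.

The expansion in the proof of Lemma A.2 therefore applies with the cycles added to the tuple. Again only node-disjoint pairs of identical copies contribute. The added cycles are disjoint from each other, so each is paired with a factor $\Gamma_j$ of $\Pi$ and contributes $\lambda_{n,j}$. The other factors are paired among themselves. Hence $\mathbb E_P\Pi$ differs by $o(1)$ from the corresponding moment of $N(\lambda_n,I_r)$.

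Finally, let $\mathbf J$ be the $k\times k$ matrix of ones. For a cycle of length $j$, the expectation over the labels is $k^{-j}\operatorname{tr}(I_k-\mathbf J/k)^j=(k-1)k^{-j}$. Since $p\to0$ and $n^{-1}\sum_iW_i^2\to1$,
$$|\lambda_n|^2=\sum_{j=3}^m\ \sum_{F\text{ a }j\text{-cycle}}\widehat P(F)^2=(1+o(1))(k-1)^2\sum_{j=3}^m\frac{\kappa^j}{2j}.$$
This tends to $\delta_m^2$. ∎

### A.3 Proofs of Technical Results

**Proposition A.4.** *Give positive weights to nodes and edges. Let $\mu(F)$ be the product of the weights in $F$, with $\mu(\emptyset)=1$. Let $G_1,\dots,G_\ell$ be graphs without isolated nodes, and suppose each edge of their union $U$ lies in at least two of them. Then*
$$\mu(U)^2=\prod_{j=1}^\ell\frac{\mu(G_j)}{\mu(I_j)},\qquad I_j=G_j\cap\bigcup_{i<j}G_i\cap\bigcup_{i>j}G_i.$$

*Proof.* We use the identity $\mu(F\cup F')\mu(F\cap F')=\mu(F)\mu(F')$. Let $G_j^-$ and $G_j^+$ be the intersections of $G_j$ with the union of the earlier graphs and the union of the later graphs. Building $U$ in forward and in reverse order gives
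$$\mu(U)=\prod_j\frac{\mu(G_j)}{\mu(G_j^-)}=\prod_j\frac{\mu(G_j)}{\mu(G_j^+)}.$$
By hypothesis $G_j^-\cup G_j^+=G_j$, so $\mu(G_j^-)\mu(G_j^+)=\mu(G_j)\mu(I_j)$. Multiplying the two expressions proves the claim. ∎

**Proposition A.5.** *Let $H$ be a connected graph with $v$ nodes and $s\ge1$ edges. Define $M$ as in (A.10), with $|V_i|=n_0$ and with any independent symmetric variables $Y_e\in\{0,\pm1\}$ such that $q\le\mathbb P(Y_e\neq0)\le1/2$. Let $N\ge1$ be an integer and $n_1=\lfloor n_0/N\rfloor$. Suppose*
$$n_1^{v(F)}q^{e(F)}\ge1\ \text{ for all }F\subseteq H,\qquad \xi^2n_1^vq^s\ge1,\qquad|\xi|\le3\pi/2.$$
*Then $0\le\mathbb Ee^{\mathrm i\xi M}\le e^{-cN}$, where $c>0$ depends only on $H$.*

*Proof.* Write $q_e=\mathbb P(Y_e\neq0)$. Given the variables outside one class, $M=\sum_ec_eY_e$ is linear in that class. Its conditional characteristic function is
$$\prod_e\{1-q_e(1-\cos\xi c_e)\}.$$
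Every factor lies in $[0,1]$. Hence $\mathbb Ee^{\mathrm i\xi M}$ is nonnegative, and lowering any $q_e$ can only increase it.

Choose $N$ disjoint blocks of size $n_1$ in each $V_i$, numbered $1,\dots,N$. Set $q_e=0$ unless $e$ joins two blocks with the same number. For the remaining pairs in class $il$, lower $q_e$ to a common value $q_{il}\le q$. Since $H$ is connected, $M$ is now a sum of $N$ independent copies of a variable $M_1$. It suffices to choose the $q_{il}$ so that $\mathbb E\cos\xi M_1\le1-c$.

Put $\nu(F)=n_1^{v(F)}\prod_{il\in E(F)}q_{il}$. Call a choice of values $q_{il}\le q$ *admissible* if $\nu(F)\ge1$ for every $F\subseteq H$. The admissible set is compact, is convex in logarithmic coordinates, and contains the choice $q_{il}\equiv q$.

At an admissible minimizer of $\nu(H)$, every edge lies in a subgraph with $\nu=1$, since otherwise its value could be lowered. Such subgraphs are closed under unions, because
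$$1\le\nu(F\cup F')=\frac{\nu(F)\nu(F')}{\nu(F\cap F')}\le1.$$
So the minimum of $\nu(H)$ is one, and admissible choices realize every value of $\nu(H)$ in $[1,n_1^vq^s]$.

For an admissible choice, $\mathbb EM_1^2=\nu(H)$. In the fourth moment, only tuples covering every edge at least twice contribute. Proposition A.4 therefore gives $\mathbb EM_1^4\le C_1\nu(H)^2$, where $C_1\ge1$ depends only on $H$.

If $\xi^2\le1/C_1$, choose $\nu(H)=1/(C_1\xi^2)$, which lies in the available range. The inequality $1-\cos t\ge t^2/2-t^4/24$ gives
$$1-\mathbb E\cos\xi M_1\ge\frac1{3C_1}.$$

If $\xi^2>1/C_1$, start from an admissible choice with $\nu(H)=1$, and multiply every $q_{il}$ by a small constant $\theta$. Let $K_1$ be the number of nonzero terms in $M_1$. The union of two distinct copies has at least $s+1$ edges, and before this last thinning its weight $\nu$ is at most one. Thus
$$\mathbb EK_1=\theta^s,\qquad\mathbb EK_1(K_1-1)\le C\theta^{s+1}.$$
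For small $\theta$, this gives $\mathbb P(K_1=1)\ge\theta^s/2$. On that event $M_1=\pm1$. Since $C_1^{-1/2}<|\xi|\le3\pi/2$, we conclude that
$$1-\mathbb E\cos\xi M_1\ge\theta^s(1-\cos\xi)/2\ge c.\qquad∎$$

**Proposition A.6.** *In the construction (A.7), let $S_1,\dots,S_\ell$ be nonempty sets covering $[J]$, with $\ell\le J$. Then for any $j_1,\dots,j_\ell\in[r]$,*
$$\mathbb E\Big|\prod_{t=1}^\ell\nabla_{S_t}\Gamma_{j_t}\Big|\le C\eta^{J/4}.$$

*Proof.* Call the product $\Pi$. Write $\mathbb E^*$ for expectation in the same construction with $G\sim Q$. Expand $\Pi^4$ over tuples of $4\ell$ copies, and let $U$ be the union of a tuple.

If $j\in S_t$, then $\nabla_{S_t}$ annihilates any copy that has no edge of mark $j$. A tuple therefore contributes only if all $J$ nonzero marks occur in $U$. This has probability at most $(e(U)\eta)^J$.

Given the marks, the term for a tuple is a signed sum of boundedly many products of variables $A_e^S-p_e$. Under $\mathbb E^*$ these are centered, bounded by one, independent across pairs $e$, and have absolute mean at most $2p_e$. The conditional expectation thus vanishes unless every edge is covered at least twice. In that case it is $O(p^{e(U)})$ before normalization.

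Sum over tuples and apply Proposition A.4, using $\mu_*(H_j)\ge1$. This gives
$$\mathbb E^*\Pi^4\le C\eta^J.$$
The function $h(G)=\mathbb E[\Pi^2\mid G]$ is a polynomial of degree at most $Jm^2$, and it does not depend on the law of $G$. By (A.1), (A.6), (L) and Jensen's inequality,
$$\mathbb E\Pi^2=\mathbb E_{P'}h\le C\|h\|_{L^2(Q)}\le C(\mathbb E^*\Pi^4)^{1/2}\le C\eta^{J/2}.$$
Taking square roots completes the proof. ∎
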